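# The price of load balancing in a network of queueing-inventory systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network introduced by Otten, $J$ production-inventory systems with lost sales share one supplier. Each item goes to a location whose inventory is furthest below its base stock level ('strict priorities'). We determine how much stock can be saved by other inventory-dependent routing rules, all of which preserve the product form. We assume that the supplier's capacity exceeds total demand and compare the least total base stock that achieves a lost-sales rate $\delta$, letting first $\delta\to0$ and then $J\to\infty$. In the worst case over the demand rates, strict priorities need $(2+o(1))\log J/\log\log J$ times the optimal stock. Every rule that routes in proportion to a fixed nondecreasing function of the shortfall has a worst-case factor of at least $(1-o(1))\log J/\log\log J$, and the linear function attains this bound. We also obtain the exact exponential decay rate of lost sales under strict priorities for any number of heterogeneous locations.

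*MSC Subject Classification:* 60K25; 60F10; 90B05; 90B22

*Keywords:* queueing-inventory networks, base stock policy, lost sales, longest queue first, large deviations

## 1 Introduction

We investigate a supply chain in which one supplier replenishes the inventories of several production systems. Each inventory follows a base stock policy, and demand is lost while the local inventory is empty. The *shortfall* of a location is its base stock level minus its stock on hand. Otten [11] studies the rule that always delivers to a location with the largest shortfall. She shows that the production queues and the inventories are independent in equilibrium.

This product form holds for every rule that looks only at the inventories. It is therefore natural to ask how much can be gained by changing the rule within this class. We let each rule use its own best base stock levels and measure the total stock it needs to make lost sales small.

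We show that the gain is unbounded when the demand rates differ. A location with high demand can carry a large shortfall for a long time. Throughout that time strict priorities send nothing to the locations with low demand, so each of them needs enough stock to outlast the wait. Softer priorities protect these locations, but they balance equal locations less well. We quantify both effects with sharp constants, for high service levels and many locations. We also prove that no fixed weighting of the shortfalls avoids both.

Section 2 discusses earlier work, and Section 3 sets up the model. In Section 4 we compute the decay rates of lost sales. Section 5 contains the worst-case comparison and an example at a finite service level.

## 2 Related literature and own contributions

*Literature on integrated queueing-inventory models.* Product forms under lost sales go back to Schwarz et al. [13]. Krenzler, Daduna and Otten [10] place them in a general theory of networks in a random environment. For strict priorities, Otten [11] finds the inventory distribution explicitly when all base stock levels equal one, and by a recursion when $J=2$. Her thesis [12] also treats weak priorities, under which a larger shortfall only makes a delivery more likely.

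*Literature on longest-queue scheduling.* The shortfalls behave like queues with a common server. Zheng and Zipkin [16] and Zipkin [17] compare longest-queue service with first-come-first-served production. Janakiraman, Nagarajan and Veeraraghavan [8] prove asymptotic optimality results for balancing rules in a periodic-review model.

Bertsimas, Paschalidis and Tsitsiklis [2] determine the overflow exponents of two queues under generalised longest-queue service, and such exponents are used in [1] to set stock levels. For any number of queues, Stolyar and Ramanan [14] show that suitably weighted rules have the optimal exponent. Dupuis, Leder and Wang [4, 5] give a sample-path large deviation principle and the overflow rate for weighted longest-queue service. Our question requires the exponent of *each individual* queue, including queues that are far from being the longest. We know of no earlier formula for it with $J\ge3$ unequal rates. The logarithmic buffer requirements of Gail et al. [6] concern worst-case inputs, whereas our demand is Poisson.

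*Literature on load balancing.* For identical locations, strict priorities amount to shortest-queue routing, whose optimality is classical; see Hordijk and Koole [7]. Routing in proportion to the shortfall is the insensitive rule of Bonald, Jonckheere and Proutière [3]. It is analysed for many identical servers in [9], and its buffer allocation for unequal servers is studied in [15].

**Our main contributions.** Assume that total demand is below the supplier's capacity.

- Theorem 6 gives the exact decay rate of lost sales under strict priorities, for all $J$ and all demand rates.
- Theorem 7 gives the sharp worst-case stock ratios of strict priorities and of the proportional rule, as $\delta\to0$ and then $J\to\infty$. It also shows that no fixed nondecreasing weight function has an asymptotically smaller worst case than the proportional rule.
- Proposition 8 shows that the factor $(2-o(1))\log J/\log\log J$ for strict priorities already occurs at $\delta=J^{-3+o(1)}$.

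Propositions 1, 4 and 5 are essentially known from [11], [14] and [3], respectively. We include their short proofs.

**Notations and Conventions:**

- $\overline J=\{1,\dots,J\}$ with $J\ge2$, and $\mathbf e_j$ is the $j$-th unit vector.
- For a vector $\mathbf x$ and $S\subset\overline J$ we write $x_S=\sum_{j\in S}x_j$ and $|\mathbf x|=x_{\overline J}$. Vectors are compared coordinatewise.
- Logarithms are natural, and $R_J=\log J/\log\log J$ for large $J$.

## 3 Description of the general model

**Facilities.** Location $j$ has Poisson demand of rate $\lambda_j>0$, a single server with an unlimited waiting room, and an inventory with base stock level $b_j\ge1$. With $n$ customers present and stock on hand, services are completed at rate $\mu_j(n)>0$. Each completion uses one item and triggers one order. During a stock-out the server pauses and new demand is lost.

The supplier has exponential production times and works whenever an order is open. We choose the time unit so that its rate is $1$. Throughout we assume
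$$\Lambda:=\lambda_{\overline J}<1,\qquad \sum_{n\ge0}\prod_{\ell=1}^n\frac{\lambda_j}{\mu_j(\ell)}<\infty\quad(j\in\overline J),$$
and we put $\varepsilon=1-\Lambda$.

**Routing.** Let $\mathbf d$ be the vector of shortfalls. A *rule* $p$ assigns to every $\mathbf d\in\mathbb N_0^J\setminus\{\mathbf 0\}$ a probability vector $(p_j(\mathbf d))_j$, with $p_j(\mathbf d)=0$ if $d_j=0$. A finished item goes to location $j$ with probability $p_j(\mathbf d)$. We set $p_j(\mathbf 0)=0$. Three kinds of rules are of particular interest.

- *Strict priorities* (str) choose uniformly among the locations with maximal $d_j$.
- The *weight rule* with weight $f$ has $p_j(\mathbf d)=f(d_j)/\sum_i f(d_i)$. Here $f$ is nondecreasing on $\mathbb N_0$ and $f(0)=0<f(1)$.
- The *proportional rule* (pro) is the weight rule with $f(y)=y$.

**Markovian description.** The state is $(\mathbf n,\mathbf d)$, where $\mathbf n$ lists the queue lengths and $\mathbf 0\le\mathbf d\le\mathbf b$. It moves

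- to $(\mathbf n+\mathbf e_j,\mathbf d)$ at rate $\lambda_j1_{\{d_j<b_j\}}$,
- to $(\mathbf n-\mathbf e_j,\mathbf d+\mathbf e_j)$ at rate $\mu_j(n_j)1_{\{n_j>0,\,d_j<b_j\}}$,
- to $(\mathbf n,\mathbf d-\mathbf e_j)$ at rate $p_j(\mathbf d)$.

**Definition 1.** Let $L^p(\mathbf b)$ be the stationary rate of lost sales. Put
$$B^p(\delta)=\min\{|\mathbf b|:L^p(\mathbf b)\le\delta\},\qquad B^*(\delta)=\min_pB^p(\delta).$$
The *stock coefficients* are
$$c^p=\limsup_{\delta\to0}\frac{B^p(\delta)}{\log(1/\delta)},\qquad c^*=\limsup_{\delta\to0}\frac{B^*(\delta)}{\log(1/\delta)}.$$

The proofs below show that $c^*$, $c^{\rm pro}$ and $c^{\rm str}$ are limits.

**Discussion of the modelling assumptions.** A unit of base stock counts equally at all locations. The rule attaining $B^*(\delta)$ may depend on the demand rates and on $\delta$, but it does not observe the production queues. A weight function $f$ may depend on $J$, but not on the rates or on $\delta$.

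## 4 Limiting and stationary behaviour

The *reduced process* lives on $\{\mathbf 0\le\mathbf d\le\mathbf b\}$. Its coordinate $j$ increases at rate $\lambda_j1_{\{d_j<b_j\}}$ and decreases at rate $p_j(\mathbf d)$. Let $\theta$ be its stationary distribution.

**Proposition 1** (cf. [11, Proposition 1 and Theorem 3])**.** *For every rule, the network has the stationary distribution $\theta(\mathbf d)\prod_j\xi_j(n_j)$, where $\xi_j(n)\propto\prod_{\ell\le n}\lambda_j/\mu_j(\ell)$. In particular,*
$$L^p(\mathbf b)=\sum_j\lambda_j\,\theta(d_j=b_j).$$

*Proof.* Every state leads to the zero state and can be reached from it, so both processes are irreducible. Insert the product into the balance equation of $(\mathbf n,\mathbf d)$ and use $\xi_j(n)\lambda_j=\xi_j(n+1)\mu_j(n+1)$. The inflow by arrivals cancels the outflow by services. What remains is the balance equation of the reduced process. ∎

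From now on we work with the reduced process. We drive it by independent Poisson processes $A_j$ of rate $\lambda_j$ (demands) and $N$ of rate $1$ (potential deliveries). Then $L^p(\mathbf b)$ is the rate of blocked demands. The total shortfall is dominated by an $M/M/1$ queue with load $\Lambda$, so
$$\theta(|\mathbf d|\ge k)\le\Lambda^k,\qquad\theta(\mathbf 0)\ge\varepsilon.\tag{1}$$
The *free process* $\mathbf D$ starts at $\mathbf 0$ and has the same dynamics, except that no demand is blocked.

### 4.1 Bounds for a general rule

**Lemma 2.** *For every rule, every nonempty $S\subset\overline J$ and every $T>0$,*
$$L^p(\mathbf b)\ge\varepsilon\lambda_S^{\,b_S+1},\tag{2}$$
$$L^p(\mathbf b)\ge\frac\varepsilon T\,P\big(\mathbf D(t)\not\le\mathbf b\text{ for some }t\le T\big).\tag{3}$$

*Proof.* Let $\pi_k=\theta(d_S=k)$, and let $\ell_k$ be the stationary rate of demands in $S$ that are blocked while $d_S=k$. The cut between the levels $k$ and $k+1$ gives $\lambda_S\pi_k-\ell_k\le\pi_{k+1}$, where $\pi_{b_S+1}=0$. Hence
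$$L^p(\mathbf b)\ge\sum_{k=0}^{b_S}\lambda_S^{\,b_S-k}\ell_k\ge\lambda_S^{\,b_S+1}\pi_0,$$
and (2) follows from (1).

The stationary process blocks on average $TL^p(\mathbf b)$ demands in $[0,T]$. With probability at least $\varepsilon$ it starts at $\mathbf 0$, and then it agrees with $\mathbf D$ until the first blocking. This proves (3). ∎

The upper bounds come from a Lyapunov function with one exponential term for each set of locations.

**Lemma 3.** *Let $\mathcal S$ be a family of nonempty subsets of $\overline J$ that is closed under taking supersets. Suppose that nonzero vectors $\mathbf w^S\ge\mathbf 0$, $S\in\mathcal S$, satisfy*

1. *$\sum_l\lambda_l(e^{w^S_l}-1)\le1-e^{-w^S_i}$ for all $i\in S$;*
2. *$\langle\mathbf w^{S\cup\{i\}},\mathbf d\rangle\ge\langle\mathbf w^S,\mathbf d\rangle$ whenever $i\notin S$ and $p_i(\mathbf d)>0$.*

*Then for every $s\in(0,1)$ there is a constant $C$, independent of $\mathbf b$, such that $\theta(d_j=b_j)\le Ce^{-sw^S_jb_j}$ for all $j$ and all $S\in\mathcal S$.*

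*Proof.* Put $V_S(\mathbf d)=\exp(s\langle\mathbf w^S,\mathbf d\rangle)$. For $\mathbf d\ne\mathbf 0$ write the generator as $G=\sum_ip_i(\mathbf d)G_i$, where $G_i$ sends the delivery to $i$. Blocking can only lower the drift of $V_S$.

For $i\in S$, the function
$$s\mapsto\sum_l\lambda_l(e^{sw^S_l}-1)+e^{-sw^S_i}-1$$
is strictly convex, vanishes at $0$ and is nonpositive at $1$. So there is $\kappa>0$, independent of $\mathbf b$, with $G_iV_S\le-2\kappa V_S$ whenever $i\in S$. Condition 1 also gives $G_iV_S\le V_S$ for every $i$.

Let $M=1+1/\kappa$ and $V=\sum_{S\in\mathcal S}M^{|S|}V_S$. Fix $\mathbf d$ and $i$ with $p_i(\mathbf d)>0$, and pair each $S\not\ni i$ with $S\cup\{i\}$. By condition 2,
$$G_i(V_S+MV_{S\cup\{i\}})\le V_S-2\kappa MV_{S\cup\{i\}}\le-\kappa(V_S+MV_{S\cup\{i\}}).$$
All unpaired sets contain $i$. Thus $GV\le-\kappa V$ outside $\mathbf 0$, while $GV(\mathbf 0)\le V(\mathbf 0)$. Since $\sum_{\mathbf d}\theta(\mathbf d)GV(\mathbf d)=0$, we obtain $\sum_{\mathbf d}\theta(\mathbf d)V(\mathbf d)\le MV(\mathbf 0)$. Markov's inequality completes the proof. ∎

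### 4.2 Calculation of $c^*$ and $c^{\rm pro}$

**Proposition 4.**
$$c^*=\min\Big\{|\mathbf x|:\ x_S\ge\frac1{\log(1/\lambda_S)}\ \text{ for all nonempty }S\subset\overline J\Big\}.\tag{4}$$

*Proof.* Suppose $L^p(\mathbf b)\le\delta<\varepsilon$. By (2), the vector with entries $(b_j+1)/\log(\varepsilon/\delta)$ is feasible in (4). This gives the lower bound.

Conversely, let $\mathbf x$ be feasible, and always deliver to a location with maximal $d_j/x_j$. Apply Lemma 3 to all nonempty sets, with $w^S_l=1_{\{l\in S\}}/x_S$. Condition 1 is the constraint in (4). Condition 2 holds because $d_i/x_i\ge d_S/x_S$ for the chosen location $i$. Therefore $b_j=\lceil x_j\log(C/\delta)/s\rceil$ achieves the rate $\delta$. Now let $s\uparrow1$. ∎

**Proposition 5.** $\displaystyle c^{\rm pro}=\sum_j\frac1{\log(1+\varepsilon/\lambda_j)}$.

*Proof.* Consider the probability distribution $\zeta(\mathbf d)=\varepsilon\,|\mathbf d|!\prod_j\lambda_j^{d_j}/d_j!$ on $\mathbb N_0^J$. Its $j$-th marginal is geometric with ratio $\rho_j=\lambda_j/(\lambda_j+\varepsilon)$. Detailed balance shows that $\theta$ is $\zeta$ conditioned on $\mathbf d\le\mathbf b$.

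Accepted demands and deliveries have the same rate, so
$$L^{\rm pro}(\mathbf b)=\theta(\mathbf 0)-\varepsilon=\varepsilon\,\frac{\zeta(\mathbf d\not\le\mathbf b)}{\zeta(\mathbf d\le\mathbf b)}.$$
The denominator lies in $[\varepsilon,1]$. Hence $\varepsilon\max_j\rho_j^{b_j+1}\le L^{\rm pro}(\mathbf b)\le\sum_j\rho_j^{b_j+1}$, which proves the claim. ∎

### 4.3 Calculation of $c^{\rm str}$

For $j\in S\subset\overline J$ define
$$\Psi_{j,S}(a,\alpha)=\lambda_{S\setminus\{j\}}(e^a-1)+\lambda_j(e^\alpha-1)+e^{-a}-1,$$
$$\gamma_j(S)=\max\big\{(|S|-1)a+\alpha:\ 0\le a\le\alpha,\ \Psi_{j,S}(a,\alpha)\le0\big\},\qquad\gamma_j=\min_{S\ni j}\gamma_j(S).$$
For a given $|S|$, the minimum is attained by joining $j$ with the other locations of highest demand. So $\gamma_j$ is found from $J$ convex programmes in two variables. The choice $a=\alpha=\log(1/\lambda_S)$ shows that
$$\gamma_j(S)\ge|S|\log(1/\lambda_S)>0,\tag{5}$$
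and the first inequality is an equality for $S=\{j\}$.

**Theorem 6.** *Let $\mathbf x\in(0,\infty)^J$ and $b_j=\lceil nx_j\rceil$. Then*
$$\lim_{n\to\infty}-\frac1n\log L^{\rm str}(\mathbf b)=\min_j\gamma_jx_j.$$
*Moreover, $c^{\rm str}=\sum_j1/\gamma_j$.*

*Proof.* Fix $j$ and write $\gamma=\gamma_j$. Both statements follow from the bounds
$$\theta(d_j=b_j)\le C_se^{-s\gamma b_j}\qquad(0<s<1),\tag{6}$$
$$\inf\{L^{\rm str}(\mathbf b):b_j\le n\}\ge e^{-(\gamma+o(1))n}\qquad(n\to\infty).\tag{7}$$

*Step 1: monotone weights.* For $m\ge1$ and $a>0$ put $y=1-e^{-a}$ and
$$F_m(a)=\frac{1-e^{-a}-\lambda_j(e^{\gamma-ma}-1)}{e^a-1},\qquad\Phi_m(a)=\lambda_je^{\gamma-ma}(1+my)-\lambda_j-y^2.$$
Differentiation gives $dF_m/dy=\Phi_m/y^2$. The derivative of $e^{-ma}(1+my)$ with respect to $a$ is $-m(m+1)ye^{-ma}$. Thus $\Phi_m$ decreases strictly from a positive to a negative value, and $F_m$ is unimodal with its peak at the zero $a_m^*$ of $\Phi_m$.

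We compare consecutive values of $m$ in two ways.

- Since $(1-y)(1+(m+1)y)\le1+my$, we have $\Phi_{m+1}\le\Phi_m$. Hence $a^*_{m+1}\le a^*_m$.
- Let $a'=ma/(m+1)$ and $y'=1-e^{-a'}$. Then $y'\le y$, and concavity gives $(m+1)y'\ge my$. So $\Phi_{m+1}(a')\ge\Phi_m(a)$, and hence $(m+1)a^*_{m+1}\ge ma^*_m$.

Define
$$a_0=\gamma,\qquad a_m=\min\Big\{a_m^*,\frac{\gamma}{m+1}\Big\}\quad(m\ge1),\qquad\alpha_m=\gamma-ma_m.$$
The two comparisons show that both $(a_m)$ and $(\alpha_m)$ are nonincreasing. Also $0<a_m\le\alpha_m$.

*Step 2: proof of (6).* We apply Lemma 3 to the sets containing $j$. If $|S|=m+1$, let $\mathbf w^S$ equal $\alpha_m$ at $j$, $a_m$ on $S\setminus\{j\}$, and $0$ elsewhere.

For condition 1 it suffices to show $\Psi_{j,S}(a_m,\alpha_m)\le0$. For $m=0$ this says $\gamma\le\log(1/\lambda_j)$, which is true. Let $m\ge1$. The feasible set defining $\gamma_j(S)$ is convex and contains the origin, and $\gamma\le\gamma_j(S)$. It therefore contains a point with $ma+\alpha=\gamma$. This point satisfies $0<a\le\gamma/(m+1)$ and $F_m(a)\ge\lambda_{S\setminus\{j\}}$. Since $a_m$ maximises $F_m$ on that interval, $F_m(a_m)\ge\lambda_{S\setminus\{j\}}$, as required.

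For condition 2, let $i\notin S$ have the largest shortfall. By Step 1,
$$\begin{aligned}\langle\mathbf w^{S\cup\{i\}}-\mathbf w^S,\mathbf d\rangle&=a_{m+1}d_i-(a_m-a_{m+1})d_{S\setminus\{j\}}-(\alpha_m-\alpha_{m+1})d_j\\&\ge d_i\big[(m+1)a_{m+1}+\alpha_{m+1}-ma_m-\alpha_m\big]=0.\end{aligned}$$
The conclusion of Lemma 3 for $S=\{j\}$ is (6).

*Step 3: proof of (7).* Take $S$ and $(a,\alpha)$ attaining $\gamma$, and put $m=|S|-1$. Then $a>0$, and the programme has a strictly feasible point. The Karush–Kuhn–Tucker conditions give $\tau>0$ and $\sigma\ge0$ with
$$\tau\lambda_je^\alpha=1+\sigma,\qquad\tau(\lambda_{S\setminus\{j\}}e^a-e^{-a})=m-\sigma,\qquad\sigma(\alpha-a)=0,\qquad\Psi_{j,S}(a,\alpha)=0.$$
Define a measure $Q$ by multiplying the rate of $A_j$ by $e^\alpha$, the other demand rates in $S$ by $e^a$, and the rate of $N$ by $e^{-a}$. With $Q$-probability tending to one as $T\to\infty$, we have uniformly in $t\le T$
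$$A_j(t)=(1+\sigma)t/\tau+o(T),\qquad A_S(t)-N(t)=(m+1)t/\tau+o(T).$$

Let $u$ be the time of the last delivery to $j$ in the free process up to $T$, or $u=0$ if there is none. Just before that delivery, $j$ has the largest shortfall. Therefore $D_j(u)\ge(A_S(u)-N(u))/(m+1)-1$, and on the above event
$$D_j(T)=D_j(u)+A_j(T)-A_j(u)\ge T/\tau-o(T).$$
Since $\Psi_{j,S}(a,\alpha)=0$, on the same event
$$\log\frac{dQ}{dP}=a\big(A_{S\setminus\{j\}}(T)-N(T)\big)+\alpha A_j(T)=\gamma T/\tau+o(T).$$
For a suitable $T=(1+o(1))\tau n$ we obtain $P(D_j(T)>n)\ge e^{-(\gamma+o(1))n}$. Now (3) yields (7). ∎

## 5 Structural properties of the required stock

**Theorem 7.** *Let all suprema range over the positive demand rates of $J$ locations with $\Lambda<1$. As $J\to\infty$:*

*(a) $\sup c^{\rm str}/c^*=(2+o(1))R_J$.*

*(b) $\sup c^{\rm pro}/c^*=(1+o(1))R_J$.*

*(c) Both $\sup c^{\rm str}/c^{\rm pro}$ and $\sup c^{\rm pro}/c^{\rm str}$ equal $(1+o(1))R_J$.*

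*(d) Every weight rule satisfies $\sup c^f/c^*\ge(1-o(1))R_J$, where the $o(1)$ does not depend on $f$.*

The proof occupies Sections 5.1–5.3.

### 5.1 Upper bounds

Let $h(u)=1/\log(1+1/u)$. This function is increasing, $h(u)/u$ is decreasing, and $h(u)\le u+\frac12$.

*Step 1.* For $c\in\{c^{\rm str},c^{\rm pro}\}$ we find numbers $u_j>0$ with
$$c\le\sum_jh(u_j),\qquad\sum_ju_j\le22\Lambda/\varepsilon.\tag{8}$$
For the proportional rule take $u_j=\lambda_j/\varepsilon$.

For strict priorities write $\varepsilon_S=1-\lambda_S$. The pair given by $e^{-a}=\sqrt{\lambda_S}$ and $e^\alpha=e^a+(1-\sqrt{\lambda_S})^2/\lambda_j$ is feasible, so $\gamma_j(S)\ge\log(1+\varepsilon_S^2/(4\lambda_j))$. Together with (5), this gives $1/\gamma_j\le h(u_j)$ for
$$u_j=\max_{S\ni j}\ \min\Big\{\frac1{|S|\varepsilon_S},\frac{4\lambda_j}{\varepsilon_S^2}\Big\}\le\frac{4\lambda_j}{\varepsilon^2}.\tag{9}$$

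To bound the sum, order the rates as $\lambda_1\ge\dots\ge\lambda_J$. Fix $t\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$, and let $k\ge1$ be minimal with $1-\lambda_1-\dots-\lambda_k<2t$. Every set with $t\le\varepsilon_S<2t$ has $|S|\ge k$. For such sets, bound the minimum in (9) by $1/(kt)$ if $j\le k$, and by $4\lambda_j/t^2$ if $j>k$. Since $\sum_{j>k}\lambda_j<2t$, these bounds sum over $j$ to at most $9/t$.

Summing over $t$ gives $\sum_ju_j\le18/\varepsilon$. By (9), also $\sum_ju_j\le4\Lambda/\varepsilon^2$. Averaging these two bounds with weights $\Lambda$ and $\varepsilon$ proves (8).

*Step 2.* Let $(c,c',q)$ be one of
$$(c^{\rm str},c^*,2),\qquad(c^{\rm pro},c^*,1),\qquad(c^{\rm str},c^{\rm pro},1).$$
Put $\ell_j=\log(1/\lambda_j)$ if $c'=c^*$, and $\ell_j=\log(1+\varepsilon/\lambda_j)$ if $c'=c^{\rm pro}$. Propositions 4 and 5 give
$$c'\ge\sum_j1/\ell_j,\qquad c'\ge c^*\ge1/\log(1/\Lambda)\ge\Lambda/\varepsilon.$$
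By (9), or by $u_j=\lambda_j/\varepsilon$, all three cases satisfy
$$\ell_j\le1/h(u_j)+\log(4\varepsilon^{-q}).$$

If $\varepsilon\le1/J$, then $c'\ge J-1\ge J/2$, and (8) gives $c\le23c'$.

Let $\varepsilon>1/J$, and put $h_0=h(1/R_J)$. If $u_j\ge1/R_J$, then $h(u_j)\le R_Jh_0u_j$. Otherwise $h(u_j)\le(1+h_0\log(4J^q))/\ell_j$. Summing over $j$,
$$\frac c{c'}\le1+\frac{22R_J+\log(4J^q)}{\log(1+R_J)}=(q+o(1))R_J.$$
Finally, $c^{\rm pro}/c^{\rm str}\le c^{\rm pro}/c^*$. This proves all upper bounds in (a)–(c).

### 5.2 Extremal networks

Let $J$ be large and $K=\lceil\log J\cdot\log\log J\rceil$. For $\beta\in[0,1]$ define the network $\mathcal N_\beta$ by
$$\varepsilon=\frac KJ,\qquad\lambda_2=\dots=\lambda_J=\lambda:=\frac{(1-\varepsilon)\varepsilon^\beta}J,\qquad\lambda_1=1-\varepsilon-(J-1)\lambda.$$
The function $s\mapsto s\log(1/(s\lambda))$ is concave. Hence for $1\le s\le J$,
$$s\log\frac1{s\lambda}\ge\min\Big\{\log\frac1\lambda,\,K\Big\}=\log\frac1\lambda.\tag{10}$$
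So $x_1=1/\varepsilon$ and $x_2=\dots=x_J=1/\log(1/\lambda)$ are feasible in (4). Uniformly in $\beta$,
$$c^*\le(1+o(1))\frac J{(1+\beta)\log J}.\tag{11}$$

**Homogeneous locations.** In $\mathcal N_0$ all rates are equal. By (5) and (10), $c^*\le c^{\rm str}\le J/\log J$. Proposition 5 gives $c^{\rm pro}=(1+o(1))J/\log\log J$. This proves the lower bounds for $c^{\rm pro}/c^*$ and $c^{\rm pro}/c^{\rm str}$.

**Heterogeneous locations.** In $\mathcal N_1$ we have $\lambda_1\ge1-2\varepsilon$. Let $j\ge2$ and $S=\{1,j\}$. Every feasible pair satisfies
$$e^a\le1/\lambda_1,\qquad\lambda(e^\alpha-1)\le(1-\sqrt{\lambda_1})^2\le4\varepsilon^2.$$
Since $\varepsilon^2/\lambda=K/(1-\varepsilon)$, we get $\gamma_j\le(1+o(1))\log\log J$. Therefore $c^{\rm str}\ge(1-o(1))J/\log\log J$. On the other hand,
$$c^{\rm pro}\le\frac1\varepsilon+\frac12+\frac J{\log J}=(1+o(1))\frac J{\log J}.$$
Together with (11), this completes the proof of (a)–(c).

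### 5.3 A lower bound for all weight rules

Fix a large $J$ and a weight $f$, and put $\eta=1/\log\log J$. How large $J$ must be will not depend on $f$. We choose a network according to the growth of $f$, and then construct an event on which a location with low demand reaches a large shortfall $z$.

*Step 1: choice of the network.* For $y,z\in\mathbb N$ let $g(y)=f(y)/y$ and $g_*(z)=\min\{g(y):z/K\le y\le z\}$. Define
$$\omega=\liminf_{z\to\infty}\frac{\log(g(z)/g_*(z))}{\log K}\in[0,\infty].$$
We use the network $\mathcal N_\beta$ and distinguish three cases.

- (A) If $\omega\le\eta$, take $\beta=0$.
- (B) If $\eta<\omega\le1+\eta$, take $\beta=\omega-\eta$.
- (C) If $\omega>1+\eta$, take $\beta=1$.

Put $v=K^{1+\beta+2\eta}$. In cases (A) and (B), infinitely many $z$ satisfy
$$g(z)/g_*(z)\le v/K,\tag{12}$$
and we let $z\to\infty$ along these values. In case (C) we use all large $z$. Set $H=\lceil z/\varepsilon\rceil$. We claim that in cases (B) and (C),
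$$f(z)/f(H)\le2\lambda v.\tag{13}$$

Let $0<\omega'<\omega$. For every large $y$ there is $y'\in[y/K,y)$ with $g(y)\ge K^{\omega'}g(y')\ge(y/y')^{\omega'}g(y')$. Iterate this from $H$ until the value is at most $u$, where $u\in\{z,Kz\}$. We obtain $y\in(u/K,u]$ with $g(H)\ge(H/y)^{\omega'}g(y)$.

In case (B) take $\omega'=\beta$ and $u=z$. Then $f(H)\ge\varepsilon^{-1-\beta}zg_*(z)$, and (12) gives $f(z)/f(H)\le\varepsilon^\beta v/J\le2\lambda v$.

In case (C) take $\omega'=1+\eta$ and $u=Kz$. Then $f(y)\ge f(z)$, so $f(z)/f(H)\le(K\varepsilon)^{2+\eta}\le J^{-2}\le\lambda$. This proves (13).

*Step 2: states in which deliveries are slow.* Let $U=\overline J$ in case (A), and $U=\{2,\dots,J\}$ otherwise. Call $\mathbf d$ *congested* if $|\mathbf d|\ge3H$ and $d_j\le z$ for all $j\in U$. In case (C) we require in addition that $d_1\ge H$. With $W(\mathbf d)=\sum_if(d_i)$, every congested state satisfies
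$$\frac{f(z)}{W(\mathbf d)}\le2\lambda v+\frac vJ\big(1-p_1(\mathbf d)\big).\tag{14}$$

Indeed, if $d_1\ge H$, we are in case (B) or (C), and (13) applies. If $d_1<H$, we are in case (A) or (B), and the locations $2,\dots,J$ have total shortfall above $2H$. Those with shortfall below $z/K$ contribute at most $Jz/K\le H$. By (12),
$$W(\mathbf d)\big(1-p_1(\mathbf d)\big)=\sum_{i\ge2}f(d_i)\ge Hg_*(z)\ge Jf(z)/v,$$
which gives (14).

*Step 3: a time interval with slow deliveries.* Let $T=4z/\varepsilon^2$, and let $\mathbf D'$ be the free process with the supplier's rate lowered to $1-3\varepsilon$. We have $|\mathbf D'|\ge A_{\overline J}-N$, and the right-hand side has drift $2\varepsilon$. In case (C) we also use $D'_1\ge A_1-N$, where the drift is at least $\varepsilon$. So with probability tending to one as $z\to\infty$,
$$|\mathbf D'(t)|\ge3H,\ \text{ and in case (C) also }D_1'(t)\ge H,\qquad\text{for all }t\in[T/2,T].\tag{15}$$

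The expected number of deliveries to the locations $2,\dots,J$ up to $T$ is at most their expected demand, which is at most $J\lambda T$. Hence $E\int_0^T(1-p_1(\mathbf D'(t)))1_{\{\mathbf D'(t)\ne\mathbf 0\}}\,dt\le2J\lambda T$. Put
$$X(t)=1_{\{\mathbf D'(t)\text{ congested}\}}\,f(z)/W(\mathbf D'(t)).$$
Then (14) gives $E\int_0^TX(t)\,dt\le4\lambda vT$.

Set $r=\lambda v/\eta^2$ and $\Delta=(1+2\eta)z/r$. Since $\lambda\ge\varepsilon/(2J)$ and $v\ge K$, we have $r\ge\varepsilon^2$ and $\Delta\le T/2$. Thus $[T/2,T]$ contains at least $T/(4\Delta)$ disjoint intervals of length $\Delta$. One of them, say $I$, satisfies
$$E\int_IX(t)\,dt\le16\lambda v\Delta\le32\eta^2z.\tag{16}$$

*Step 4: forcing a large shortfall.* Let $\mathbf D''$ have the dynamics of $\mathbf D'$, except that the demand rate of location 2 is raised to $r$ during $I$. If $\mathbf d'\le\mathbf d''$ and $d'_i=d''_i$, then $p_i(\mathbf d')\ge p_i(\mathbf d'')$. We can therefore couple the two processes so that $\mathbf D'\le\mathbf D''$, by letting corresponding jumps occur together at the smaller of their rates.

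Count the deliveries to location 2 in $\mathbf D''$ that occur during $I$ while $\mathbf D'$ is congested and $D''_2\le z$. Their intensity is at most $X(t)$. By (16), there are fewer than $\eta z$ of them with probability at least $1-32\eta$. With probability tending to one, (15) holds and location 2 receives more than $(1+\eta)z$ demands during $I$.

Let $\mathcal E$ be the set of paths on which some coordinate in $U$ exceeds $z$ by time $T$. On the intersection of the three events above, $\mathbf D''\in\mathcal E$. Otherwise $\mathbf D'$ would be congested throughout $I$, all deliveries to location 2 during $I$ would be counted, and $D_2''$ would grow by more than $z$. So the law $Q$ of $\mathbf D''$ satisfies $Q(\mathcal E)\ge1-33\eta$ for large $z$.

*Step 5: the cost of this event.* Changing a Poisson rate from $\rho$ to $\rho'$ costs relative entropy $\rho'\log(\rho'/\rho)-\rho'+\rho$ per unit of time. Let $P$ be the law of $\mathbf D$ on $[0,T]$. Then
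$$\mathrm{KL}(Q\|P)\le9\varepsilon^2T+r\Delta\log(r/\lambda)=z\big(36+(1+2\eta)\log(v/\eta^2)\big).$$
The data-processing inequality gives $Q(\mathcal E)\log(1/P(\mathcal E))\le\mathrm{KL}(Q\|P)+\log2$. Put
$$\chi=1+\frac{36+(1+2\eta)\log(v/\eta^2)}{1-33\eta}=(1+o(1))(1+\beta)\log\log J.$$

By symmetry, each given coordinate of $\mathbf D$ in $U$ exceeds $z$ by time $T$ with probability at least $P(\mathcal E)/J$. If $b_j\le z$ for some $j\ge2$, then (3) yields, for large $z$,
$$L^f(\mathbf b)\ge\frac{\varepsilon P(\mathcal E)}{JT}>e^{-\chi z}.$$
Thus $B^f(e^{-\chi z})\ge(J-1)z$ for infinitely many $z$, and $c^f\ge(J-1)/\chi$. When we divide by (11), the factor $1+\beta$ cancels. This proves (d) and completes the proof of Theorem 7. ∎

### 5.4 An example at a finite service level

Theorem 7 lets $\delta\to0$ in a fixed network. The gap in (a) is already present when $\delta$ is only polynomially small in $J$.

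**Proposition 8.** *In the network $\mathcal N_1$ with $\delta_J=3K^2/J^3$,*
$$B^*(\delta_J)=(1+o(1))J,\qquad B^{\rm str}(\delta_J)\ge(2-o(1))JR_J.$$

*Proof.* Take $b_2=\dots=b_J=1$ and $b_1=\lceil4\log J/\varepsilon\rceil=o(J)$. Deliver to location 1 only when all other inventories are full. The number of empty inventories among $2,\dots,J$ is dominated by an $M/M/1$ queue with load $\varepsilon$. These locations therefore lose sales at rate at most $2\varepsilon\lambda\le2K^2/J^3$. By (1), location 1 loses at most $\Lambda^{b_1}\le J^{-4}$. Since always $|\mathbf b|\ge J$, the first claim follows.

Now suppose $L^{\rm str}(\mathbf b)\le\delta_J$. Fix $s\in(0,1)$ and put
$$n=\lfloor(2-s)R_J\rfloor,\qquad k=\lceil4n/\varepsilon\rceil,\qquad t=n/\varepsilon^2.$$
The shortfall of location 1 dominates an $M/M/1/b_1$ queue with load $\lambda_1\ge1-2\varepsilon$. Using (2), we get for large $J$
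$$\theta(d_1\ge k)\ge\lambda_1^k-\lambda_1^{b_1+1}\ge e^{-9n}-\delta_J/\varepsilon\ge e^{-10n}.$$

Run the reduced process in equilibrium on $[0,t]$. The process $N-A_1$ has drift at most $2\varepsilon$ and variance at most $2$ per unit of time. By Kolmogorov's inequality, with probability at least $1-8/n$ it rises by at most $3n/\varepsilon$ on every subinterval. If this happens and $d_1\ge k$ initially, then the shortfall of location 1 stays above $n$. No location with $b_j\le n$ then receives a delivery.

Independently of these events, a given location $j\ge2$ has $n$ demands in $[0,t]$ with probability at least $e^{-\lambda t}(\lambda t/n)^n=K^{-(1+o(1))n}$. If $b_j\le n$, its inventory is then empty at time $t$. Hence every such location satisfies
$$\lambda\,\theta(d_j=b_j)\ge J^{-4+s-o(1)}.$$
As $\delta_J=J^{-3+o(1)}$, only $o(J)$ locations can have $b_j\le n$. So $|\mathbf b|\ge(2-s-o(1))JR_J$, and $s$ was arbitrary. ∎

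**Remark 9.** The upper bounds of Theorem 7 are proved in the limit $\delta\to0$. We do not know whether they hold uniformly in $\delta$.
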